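# Systems of Equilibrium Problems with Unrestricted Resolvent Parameters: A Characterization of the Admissible Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract :** Jaiboon stated a strong convergence theorem for a system of equilibrium problems, a fixed point problem and a variational inequality in which the resolvent parameters are arbitrary positive numbers. His scheme can fail in this generality. We determine, in separable Hilbert spaces, when some method that evaluates each resolvent once per step has the stated property. This happens exactly when the constraint set is, up to translation, a set with nonempty interior in a separable Banach space continuously embedded in the Hilbert space. On such a set, one method converges strongly for all parameters and all monotone systems with a common solution. On every other closed convex set, sufficiently small parameters prevent every method, even a randomized one, from converging weakly on all convex minimization problems with a unique minimizer. We also show that, on the unit ball of an infinite-dimensional Hilbert space, the optimal worst-case Minty gap for one monotone equilibrium problem after evaluations with parameters $r_1,\dots,r_n$ is exactly $1/(4(r_1+\dots+r_n))$.

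**Keywords :** System of equilibrium problems; Resolvent parameters; Strong convergence; Lower bound; Convex body

**2000 Mathematics Subject Classification:** 47H05, 47J20, 47J25, 46B22

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed and convex. We consider a nonexpansive mapping $S:C\to C$ with fixed point set $\mathrm{Fix}(S)$, a contraction $f:C\to C$ with constant $\kappa<1$, and a $\xi$-inverse-strongly monotone mapping $B:C\to H$. We write $VI(C,B)$ for the set of $x\in C$ such that $\langle Bx,y-x\rangle\ge0$ for all $y\in C$.

A bifunction $F:C\times C\to\mathbb R$ has the set of equilibria
$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
All bifunctions will satisfy the standard conditions (A1)–(A4) of Section 2, and $J^F_r$ denotes the resolvent with parameter $r>0$. Given $F_1,\dots,F_N$, the problem is to find a point of
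$$\Theta=\mathrm{Fix}(S)\cap VI(C,B)\cap\bigcap_{i=1}^N EP(F_i),$$
which is assumed to be nonempty.

In 2010, Jaiboon [5] proposed the scheme
$$\begin{cases}u_n=J^{F_N}_{r_{N,n}}\cdots J^{F_1}_{r_{1,n}}x_n,\\ x_{n+1}=\alpha_nP_C(Su_n-\lambda_nBSu_n)+\beta_nx_n+\gamma_nf(Sx_n),\end{cases}\tag{1.1}$$
where $\alpha_n+\beta_n+\gamma_n=1$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. His Theorem 3.2 asserts strong convergence, and its proof identifies the limit as $z=P_\Theta f(z)$. His condition (C2) demands both $\liminf\alpha_n>0$ and $\alpha_n\to0$; we keep the first requirement, which is the one the proof uses.

An unusual feature of that theorem is that the $r_{i,n}$ need only be positive. For (1.1) this is too much to ask. Take $C=\mathbb R$, $N=1$, $F_1(x,y)=x(y-x)$, $S=I$, $B=0$ and $f\equiv1$. Then $\Theta=\{0\}$, whereas $x_n\to1$ if $\sum r_{1,n}<\infty$; compare [10, Example 5.3]. One may still ask whether the assertion holds for some other method.

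**Definition 1.1.** *Let positive numbers $r_{i,n}$ be prescribed. At step $n$, for $i=1,\dots,N$ in turn, a* resolvent method *chooses a point of $H$ and is told its image under $J^{F_i}_{r_{i,n}}$. It then outputs $x_n\in C$. Its choices may depend in any way on $C,S,B,f$, the parameters and the earlier answers, but it has no other information about the $F_i$. A* randomized *method also uses a random seed, and its choices are measurable in the seed and the answers.*

The classical convergence results restrict the decay of the parameters. Brézis and Lions [1] proved weak convergence of the proximal point algorithm when $\sum r_n^2=\infty$, and for minimization problems when $\sum r_n=\infty$. Güler [4] obtained convergence of the objective values of an accelerated method when $\sum\sqrt{r_n}=\infty$. Recently, Sulaver [10] proved strong convergence of a viscosity scheme close to (1.1) when $\gamma_n/r_n^2\to0$, and showed that the exponent 2 is sharp for that scheme.

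For a fixed number of steps, Jang, Das Gupta and Ryu [6] found the exact optimal bound for proximal minimization with prescribed parameters. Gu and Yang [3] found the exact ergodic rate of the relaxed proximal point algorithm with a constant parameter for variational inequalities. Bounds of this kind do not decide our question, because the hard problem changes with the number of steps.

The answer turns out to depend on the geometry of $C$.

**Definition 1.2.** *The set $C$ is a* separable body *if there are a point $c\in C$ and a separable Banach space $X$, continuously embedded in $H$, such that $C-c$ is contained in $X$ and has nonempty interior in $X$.*

**Remark 1.3.** Necessarily $X=\operatorname{span}(C-C)$, and by the closed graph theorem its norm is unique up to equivalence. This gives the following examples.

| Separable bodies | Not separable bodies |
|---|---|
| sets with nonempty interior in $H$; finite-dimensional sets | the positive cone of $\ell^2$ |
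| the unit ball of $\ell^1$, in $\ell^2$ | the positive part of that ball |
| the unit ball of $L^p[0,1]$, $2\le p<\infty$, in $L^2[0,1]$ | the unit ball of $L^\infty[0,1]$, in $L^2[0,1]$ |
| the ellipsoid $\{x\in\ell^2:\sum k^2x_k^2\le1\}$ | the cube $\prod_k[-1/k,1/k]\subset\ell^2$ |

In this paper we prove that strongly convergent resolvent methods exist for all choices of positive parameters if and only if $C$ is a separable body (Theorem 3.3). Thus the conclusion claimed in [5] can be attained on the sets in the first column, and by no resolvent method on those in the second. Theorem 3.5 then gives the exact worst-case cost of small parameters on the unit ball of an infinite-dimensional space. Unlike the lower bound in [3], it applies to all resolvent methods and all parameters.

Several ingredients are borrowed. The convergent method uses the outer approximation technique of Solodov and Svaiter [8] and of Takahashi, Takeuchi and Kubota [11]. The lower bounds reveal one piece of the problem per step, an idea going back to Nemirovski and Yudin [7]. Random directions were used against proximal oracles by Woodworth and Srebro [12]. The tree in Lemma 3.2 is a simple form of Stegall's construction in nonseparable dual spaces [9].

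## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_K$ for the metric projection onto a nonempty closed convex set $K$. The conditions on a bifunction $F:C\times C\to\mathbb R$ are the following, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F((1-t)x+tz,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [2] *Assume (A1)–(A4). For $r>0$ and $w\in H$ there is exactly one point $y=J^F_rw\in C$ with*
$$F(y,x)\ge\tfrac1r\langle w-y,x-y\rangle,\quad\forall x\in C.\tag{2.1}$$
*The mapping $J^F_r$ is firmly nonexpansive and its fixed point set is $EP(F)$.*

We use two kinds of bifunctions satisfying (A1)–(A4).

- If $F(x,y)=g(y)-g(x)$ with $g:C\to\mathbb R$ convex and lower semicontinuous, we write $J^g_r$ for $J^F_r$. The point $J_r^gw$ is the minimizer of $g+\|\cdot-w\|^2/(2r)$ on $C$.
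- If $F(x,y)=\langle Ax,y-x\rangle$ with $A$ monotone and continuous, then $y=J^F_rw$ is characterized by $y=P_C(w-rAy)$.

**Lemma 2.2.** *If $g$ is convex and $L$-Lipschitz, then $\|J^g_rw-P_Cw\|\le rL$ for all $w\in H$.*

**Proof.** Put $y=J_r^gw$ and $u=P_Cw$. Inequality (2.1) at $x=u$ and $\langle w-u,y-u\rangle\le0$ give $\|u-y\|^2\le r(g(u)-g(y))\le rL\|u-y\|$. □

**Lemma 2.3.** *If closed convex sets $K_n$ decrease to a nonempty set $K$, then $P_{K_n}x\to P_Kx$ for every $x\in H$.*

**Proof.** The distances $d_n=\|x-P_{K_n}x\|$ increase and are at most $\|x-P_Kx\|$. Also $\|P_{K_m}x-P_{K_n}x\|^2\le d_m^2-d_n^2$ for $m\ge n$. Hence the projections converge to a point of $K$ that is no farther from $x$ than $P_Kx$. □

## 3 Main Results

We start with two lemmas, one for each side of the characterization. The first says that, on a separable body, a fixed sequence of test points identifies $EP(F)$ whatever the parameters are.

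**Lemma 3.1.** *Let $C$ be a separable body with associated space $X$, and let $\{w_n\}\subset C$ be dense in $C$ for the metric of $X$. Let $F$ satisfy (A1)–(A4), let $r_n>0$ be arbitrary, and put $y_n=J^F_{r_n}w_n$. If $v\in C$ satisfies*
$$\langle w_n-y_n,v-y_n\rangle\le0,\quad\forall n\ge1,\tag{3.1}$$
*then $v\in EP(F)$.*

**Proof.** After a translation, $C\subset X$. Let $C^\circ$ be the interior of $C$ in $X$, and fix $u\in C^\circ$. For each $j\ge1$ choose $n_j$ with
$$\|w_{n_j}-v-(u-v)/j\|_X\le j^{-2},$$
and put
$$u_j=v+j(w_{n_j}-v),\qquad a_j=(w_{n_j}-y_{n_j})/r_{n_j}.$$
Then $\|u_j-u\|_X\le1/j$. By (3.1), $\|y_{n_j}-v\|\le\|w_{n_j}-v\|\to0$. Moreover,
$$u_j-y_{n_j}=j(w_{n_j}-y_{n_j})-(j-1)(v-y_{n_j}),$$
so (3.1) also gives $\langle a_j,u_j-y_{n_j}\rangle\ge0$. For $x\in C$, (2.1) and (A2) now yield
$$\langle a_j,x-u_j\rangle\le\langle a_j,x-y_{n_j}\rangle\le-F(x,y_{n_j}).$$
By (A4),
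$$\limsup_{j\to\infty}\langle a_j,x-u_j\rangle\le-F(x,v)<\infty,\quad\forall x\in C.\tag{3.2}$$

Let $m_j$ be the norm of the functional $\langle a_j,\cdot\rangle$ on $X$. For every $e$ in a small ball of $X$ about $0$, we may take $x=u+e$ in (3.2). This gives a constant $c_e$ such that $\langle a_j,e\rangle\le c_e+m_j/j$ for all $j$. The same holds for $-e$, so the functionals $\langle a_j,\cdot\rangle/(1+m_j/j)$ are pointwise bounded on $X$.

As in the classical proof that monotone operators are locally bounded, we apply the uniform boundedness principle. It gives $m_j\le c(1+m_j/j)$ for some $c$, so $\{m_j\}$ is bounded. Hence $\langle a_j,u-u_j\rangle\to0$, and (3.2) with $x=u$ shows that
$$F(u,v)\le0,\quad\forall u\in C^\circ.$$

For $u\in C^\circ$ and $0<t<1$, the point $v_t=(1-t)v+tu$ lies in $C^\circ$. Therefore
$$0=F(v_t,v_t)\le(1-t)F(v_t,v)+tF(v_t,u)\le tF(v_t,u),$$
and (A3) gives $F(v,u)\ge0$. Finally, if $x\in C$, then $(1-t)x+tu\in C^\circ$, so $0\le(1-t)F(v,x)+tF(v,u)$ by convexity. Letting $t\downarrow0$ gives $F(v,x)\ge0$. □

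The second lemma shows that every other set carries random affine functions that are all large at one hidden point, but small in expectation at any point chosen beforehand. When $0\in C$ we write
$$C_1=\{x\in C:\|x\|\le1\},\qquad\rho(x)=1+\|x\|.$$
The set $C_1$ is weakly compact, and $x/\rho(x)\in C_1$ for $x\in C$.

**Lemma 3.2.** *Suppose that $0\in C$ and that $C$ is not a separable body. Let $\theta_k>0$ for $k\ge1$. Then there are a constant $M$, independent finite-valued random variables $\omega_1,\omega_2,\dots$, and continuous affine functions $s_k:H\to\mathbb R$, with $s_k$ determined by $\omega_1,\dots,\omega_k$, such that:*

*(i) for every outcome there is $q\in C_1$ with $s_k(q)\ge1$ for all $k$;*

*(ii) $s_k\ge-M\rho$ on $C$;*

*(iii) $\mathbb E\big[\,|s_k(x)|\ \big|\ \omega_1,\dots,\omega_{k-1}\big]\le\theta_k\rho(x)$ for all $x\in C$.*

**Proof.** The set $D=C_1-C_1$ is convex, symmetric and weakly compact. Its span $X$, normed so that $D$ is the unit ball, is therefore a Banach space continuously embedded in $H$. It contains $C$, and $\|x\|_X\le\rho(x)$ on $C$. Since $C$ is not a separable body, at least one of the following cases occurs.

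*Case 1: $C$ has empty interior in $X$.* Fix $\eta>0$. For each $x\in C_1$ there is $y\in C_1$ with $x+\eta(x-y)\notin C$. Indeed, otherwise we would have, for all $y,y'\in C_1$,
$$x+\frac{\eta}{1+\eta}(y'-y)=\frac{x+\eta(x-y)}{1+\eta}+\frac{\eta y'}{1+\eta}\in C,$$
and $x$ would be an interior point.

Separate $x+\eta(x-y)$ from $C$ in $H$. This gives a continuous affine function $s$, nonnegative on $C$, with $(1+\eta)s(x)<\eta s(y)$. After scaling, $s(y)=1$ and $s(x)<\eta$.

The weakly open sets $\{s<\eta\}$ obtained in this way cover $C_1$. Choose a finite subcover, with functions $s^1,\dots,s^m$ and points $y^i\in C_1$ satisfying $s^i(y^i)=1$. The convex set $\{(s^1(x),\dots,s^m(x)):x\in C_1\}$ misses $[\eta,\infty)^m$. Separation in $\mathbb R^m$ gives a probability vector $\pi$ such that $\sum_i\pi_is^i\le\eta$ on $C_1$. Since $s^i(0)\ge0$, we have $s^i(x)\le\rho(x)s^i(x/\rho(x))$, and hence
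$$\sum_i\pi_is^i(x)\le\eta\rho(x),\quad\forall x\in C.$$

For each $k$, carry out this construction with $\eta=2^{-k}\theta_k$ and draw $\omega_k$ independently with the resulting law $\pi$. Put $s_k=2^ks^{\omega_k}$ and $q_k=y^{\omega_k}$. Then (ii) holds with $M=0$, and (iii) holds. The point $q=\sum_k2^{-k}q_k$ lies in $C_1$, and nonnegativity gives $s_k(q)\ge2^{-k}s_k(q_k)=1$.

*Case 2: $X$ is not separable.* Since $C_1$ spans $X$, there are $\delta>0$ and an uncountable set $V_0\subset C_1$ whose points are at mutual $X$-distances greater than $2\delta$. Put $M=2/\delta$.

Let $V\subset V_0$ be uncountable. Because $H$ is separable, $V$ contains distinct points $x,x'$ each of whose $H$-neighborhoods meets $V$ in an uncountable set. As $x-x'\notin2\delta D$, there is $h\in H$ with $|\langle h,\cdot\rangle|\le1$ on $D$ and $\langle h,x-x'\rangle>2\delta$. Define
$$\ell_V(y)=\delta^{-1}\Big\langle h,\,y-\frac{x+x'}2\Big\rangle,\qquad V^{\pm}=\{y\in V:\pm\ell_V(y)>1\}.$$
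Both $V^+$ and $V^-$ are uncountable, and $|\ell_V|\le M\rho$ on $C$.

Take independent fair signs $\sigma_1,\sigma_2,\dots$, and put $V_j=V_{j-1}^{\sigma_j}$ and $\ell_j=\sigma_j\ell_{V_{j-1}}$. The weakly compact set
$$\{y\in C_1:\ell_1(y)\ge1,\dots,\ell_j(y)\ge1\}$$
contains $V_j$, and these sets decrease with $j$. So some $q\in C_1$ satisfies $\ell_j(q)\ge1$ for all $j$.

Split the indices into consecutive blocks of lengths $d_k\ge M^2/\theta_k^2$. Let $\omega_k$ be the vector of signs in block $k$, and let $s_k$ be the average of the $\ell_j$ over that block. Then (i) and (ii) hold. For fixed $x\in C$, the $\ell_j(x)$ are martingale differences bounded by $M\rho(x)$. Thus
$$\mathbb E[s_k(x)^2\mid\omega_1,\dots,\omega_{k-1}]\le M^2\rho(x)^2/d_k\le\theta_k^2\rho(x)^2,$$
which implies (iii). □

We can now state the characterization.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a separable real Hilbert space $H$.*

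*(a) Suppose that $C$ is a separable body, and let $\{w_n\}$ be as in Lemma 3.1. Let $F_1,\dots,F_N$ satisfy (A1)–(A4), let $S,B,f$ be as in Section 1, and assume $\Theta\ne\emptyset$. For arbitrary $r_{i,n}>0$, starting from $x_0\in C$ and $K_0=C$, define*
$$\begin{cases}u_n^{(i)}=J^{F_i}_{r_{i,n}}w_n,\quad i=1,\dots,N,\\ u_n^{(N+1)}=\frac12(w_n+Sw_n),\qquad u_n^{(N+2)}=\frac12\big(w_n+P_C(w_n-\xi Bw_n)\big),\\ K_n=\{v\in K_{n-1}:\langle w_n-u_n^{(i)},v-u_n^{(i)}\rangle\le0,\ 1\le i\le N+2\},\\ x_n=P_{K_n}f(x_{n-1}).\end{cases}\tag{3.3}$$
*Then $\{x_n\}$ converges strongly to the unique point $z=P_\Theta f(z)$.*

*(b) Suppose that $C$ is not a separable body. Then there is a positive sequence $\{r_n^*\}$, depending only on $C$, with the following property. Take $N=1$, $S=I$, $B=0$, any $f$, and positive parameters $r_n=O(r_n^*)$. For every randomized resolvent method and every $\varepsilon>0$, there is a convex lower semicontinuous function $g:C\to\mathbb R$ with exactly one minimizer $x^*$ such that, for $F_1(x,y)=g(y)-g(x)$,*
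$$\mathbb P(x_n\rightharpoonup x^*)\le\varepsilon.$$
*In particular, every deterministic method fails to converge weakly to the solution of some such problem.*

**Proof.** Steps 1 and 2 prove (a), and Steps 3–6 prove (b).

**Step 1.** *We show that $\bigcap_nK_n=\Theta$.*

The mapping $W=P_C(I-\xi B)$ is nonexpansive and $\mathrm{Fix}(W)=VI(C,B)$. Thus each $u_n^{(i)}$ is the image of $w_n$ under a firmly nonexpansive mapping that fixes every point of $\Theta$. This gives $\Theta\subset K_n$.

Conversely, let $v\in\bigcap_nK_n$. By Lemma 3.1, $v\in EP(F_i)$ for every $i\le N$. For $T=\frac12(I+S)$ and $T=\frac12(I+W)$, the definition of $K_n$ gives $\|Tw_n-v\|\le\|w_n-v\|$ for all $n$. The $w_n$ are dense in $C$ and $T$ is continuous, so $Tv=v$. Hence $v\in\Theta$.

**Step 2.** *We show that $x_n\to z$.*

The contraction $P_\Theta f$ has a unique fixed point $z$, and
$$\|x_n-z\|\le\kappa\|x_{n-1}-z\|+\|P_{K_n}f(z)-P_\Theta f(z)\|.$$
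The last term tends to zero by Lemma 2.3. Since $\kappa<1$, (a) follows.

**Step 3.** *We construct a random function and an auxiliary run of the method.*

Assume now that $C$ is not a separable body, and translate it so that $0\in C$. Fix $\varepsilon\in(0,1)$ and put
$$\eta_k=\frac{3^{-k}}{10},\qquad\theta_k=\frac{\varepsilon\eta_k}{2^{k+1}(k+1)}.$$
Take $\omega=(\omega_k)$ and $s_k$ from Lemma 3.2, independently of the seed of the method. Define
$$v_k=1-s_k+\big(\tfrac1{10}+2\eta_k\big)\rho,\qquad g_n=\max_{k\le n}v_k,\qquad g_\infty=\sup_kv_k.$$
The function $g_\infty$ is convex and lower semicontinuous, and it is finite on $C$ by (ii).

There are finitely many possibilities for $g_n$ and $s_n$, so they have a common nonrandom Lipschitz constant $L_n\ge1$. Until Step 6 we assume that
$$r_n\le\bar r_n(\varepsilon):=\frac{\eta_n}{2L_n(L_n+1)},\quad\forall n\ge1.\tag{3.4}$$
The numbers $\bar r_n(\varepsilon)$ do not depend on the method.

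In the auxiliary run, we answer the $n$th query $w_n$ of the method with $y_n=J^{g_n}_{r_n}w_n$. The $k+1$ points
$$0,\ y_1,\dots,y_{k-1},\ P_Cw_k\tag{3.5}$$
lie in $C$ and are determined by the seed and $\omega_1,\dots,\omega_{k-1}$. Let $E$ be the event that, for every $k$, we have $|s_k|\le\frac12\eta_k\rho$ at all the points (3.5). By (iii) and Markov's inequality,
$$\mathbb P(E)\ge1-\sum_k(k+1)\frac{2\theta_k}{\eta_k}=1-\varepsilon.$$

**Step 4.** *We show that, on $E$,*
$$g_\infty(y_n)=g_n(y_n)\ge1+\tfrac1{10}\rho(y_n),\quad\forall n\ge1.\tag{3.6}$$

Lemma 2.2 gives $\|y_n-P_Cw_n\|\le r_nL_n$. Using the bound at $P_Cw_n$ and (3.4), we get
$$s_n(y_n)\le\tfrac12\eta_n\rho(y_n)+(L_n+1)L_nr_n\le\eta_n\rho(y_n).$$
Therefore $v_n(y_n)\ge1+(\frac1{10}+\eta_n)\rho(y_n)$. For $k>n$, the point $y_n$ occurs in (3.5) and $3\eta_k\le\eta_n$, so
$$v_k(y_n)\le1+\big(\tfrac1{10}+3\eta_k\big)\rho(y_n)\le v_n(y_n).$$
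This proves (3.6).

**Step 5.** *We show that the conclusion of (b) holds under (3.4).*

By Fubini's theorem, we can fix $\omega$ so that $E$ has probability at least $1-\varepsilon>0$ with respect to the seed. For this $\omega$ we have $|s_k(0)|\le\eta_k/2$ for all $k$. Let $q$ be the point in (i). Since $s_1(q)\ge1$, we have $q\ne0$. For $t\in[\frac12,1]$,
$$v_k(tq)\le\tfrac12+\tfrac14\eta_k+2\big(\tfrac1{10}+2\eta_k\big)<1.$$
Consequently the convex lower semicontinuous function
$$g^t(x)=\max\big\{g_\infty(x),\ 1+\tfrac1{10}\|x-tq\|\big\},\quad x\in C,$$
has $tq$ as its only minimizer.

We have $g^t\ge g_n$ on $C$. On $E$ we also have $g^t(y_n)=g_n(y_n)$, by (3.6) and $\|y_n-tq\|\le\rho(y_n)$. Since $y_n$ minimizes $g_n+\|\cdot-w_n\|^2/(2r_n)$ on $C$, it also minimizes $g^t+\|\cdot-w_n\|^2/(2r_n)$. By induction on $n$, the true run on $g^t$ coincides on $E$ with the auxiliary run, for every $t$.

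In the auxiliary run, the events $E\cap\{x_n\rightharpoonup tq\}$, $t\in[\frac12,1]$, are pairwise disjoint. Hence one of them has probability zero. For this $t$, the true run on $g^t$ converges weakly to $tq$ with probability at most $\varepsilon$.

**Step 6.** *We remove the dependence of the parameters on $\varepsilon$.*

Put $r_n^*=\min\{\bar r_n(1/m):2\le m\le n+1\}$, and let $r_n=O(r^*_n)$. For each $m\ge2$ there is $\tau>0$ such that $\tau r_n\le\bar r_n(1/m)$ for all $n$. Apply Step 5 to the same decision rules with the parameters $\tau r_n$, obtaining a function $g$. Since $J^{\tau g}_{r_n}=J^g_{\tau r_n}$, the given method succeeds on $\tau g$ with probability at most $1/m$. This proves (b). □

**Remark 3.4.** The sequence $r_n^*$ can be explicit. On the positive cone of $\ell^2$, or on the positive part of the unit ball of $\ell^1$, one may take $s_k(x)=2^kx_{\omega_k}$, with $\omega_k$ uniform among sufficiently many coordinates. Then $L_n=2^n+1$ is admissible, and (b) holds with $r_n^*=12^{-n}$. On the whole unit ball of $\ell^1$, scheme (3.3) converges with the same parameters.

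Scheme (3.3) settles existence, and we make no claim about its efficiency. Small parameters do have a worst-case cost, which we now compute on the unit ball. The Minty gap of $x\in C$ is
$$\operatorname{gap}_F(x)=\sup_{y\in C}F(y,x).$$
It is nonnegative and vanishes exactly on $EP(F)$.

**Theorem 3.5.** *Let $C$ be the closed unit ball of an infinite-dimensional $H$, let $N=1$, $S=I$, $B=0$, and let $r_1,\dots,r_n>0$ have sum $T$. Then*
$$\inf_{\text{methods}}\ \sup_F\ \mathbb E\operatorname{gap}_F(x_n)=\frac1{4T},$$
*where the infimum is over randomized resolvent methods and the supremum is over bifunctions satisfying (A1)–(A4). A deterministic method attains the infimum. The lower bound already holds for $F(x,y)=\langle Ax,y-x\rangle$ with $A$ monotone and Lipschitz, with no bound imposed on the Lipschitz constant.*

**Proof.** **Step 1.** *We prove the upper bound.*

This is the standard ergodic estimate; compare [3]. Put $w_1=0$, $y_k=J^F_{r_k}w_k$ and $w_{k+1}=2y_k-w_k$. By (2.1) and (A2), for $y\in C$,
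$$4r_kF(y,y_k)\le4\langle w_k-y_k,y_k-y\rangle=\|w_k-y\|^2-\|w_{k+1}-y\|^2.$$
Summing and using (A4), we see that $x_n=T^{-1}\sum_kr_ky_k$ has gap at most $1/(4T)$.

**Step 2.** *We construct a random monotone operator.*

Fix $\delta\in(0,\frac14)$ and put
$$\tau=\frac{1-\delta}T,\qquad h_k=\tau r_k\ \ (k\le n),\qquad h_{n+1}=\delta,\qquad\eta_k=3^{-k}\delta.$$
Take $n+1$ mutually orthogonal families, each consisting of $d$ orthonormal vectors. Draw $e_k$ uniformly and independently from the $k$th family. For $k,m\le n+1$ define
$$s_k(x)=\frac{\langle e_k,x\rangle}{\sqrt{h_k}},\qquad v_k=1+2\eta_k-s_k,\qquad p_k=\Big(v_k-2\sum_{j<k}p_j\Big)_+,$$
$$A_mx=-\tau\sum_{k\le m}p_k(x)\frac{e_k}{\sqrt{h_k}}.$$
Each $A_m$ is Lipschitz and depends only on $e_1,\dots,e_m$. Since $0\le p_k\le2+h_k^{-1/2}$ on $C$, we have $\|A_mx\|\le K$ on $C$, with $K$ independent of $d$ and of the draw.

Put $Q_k=p_k+2\sum_{j<k}p_j$. Then $v_k\le Q_k$, with equality wherever $p_k>0$. Writing $\Delta$ for the difference of the values at $x$ and $x'$, we obtain
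$$\langle A_mx-A_mx',x-x'\rangle=\tau\sum_{k\le m}\Delta p_k\,\Delta v_k\ge\tau\sum_{k\le m}\Delta p_k\,\Delta Q_k=\tau\Big(\sum_{k\le m}\Delta p_k\Big)^2.$$
So $A_m$ is monotone. Let $F(x,y)=\langle A_{n+1}x,y-x\rangle$.

**Step 3.** *We show that $s_{n+1}(x_n)\le\delta$ with probability at least $1-\delta$, if $d$ is large.*

Consider the auxiliary run in which the $m$th query $w_m$ is answered by the solution of $y_m=P_C(w_m-r_mA_my_m)$. Thus $y_m=\lambda(w_m-r_mA_my_m)$ for some $\lambda\in(0,1]$, and $\lambda\|w_m\|\le1+TK$. Put $\hat w_m=w_m/\|w_m\|$, or $0$ if $w_m=0$. Since $\tau r_m=h_m$,
$$s_m(y_m)\le(1+TK)|s_m(\hat w_m)|+p_m(y_m).$$

A random point $x\in C$ independent of $e_k$ satisfies $\mathbb E\,s_k(x)^2\le1/(dh_k)$. This applies to $\hat w_m$ with $k=m$, to $y_m$ with $k>m$, and to $x_n$ with $k=n+1$. For large $d$, Chebyshev's inequality therefore shows that, with probability at least $1-\delta$, we have for all $m\le n$ and $k>m$
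$$s_m(y_m)\le\eta_m+p_m(y_m),\qquad|s_k(y_m)|\le\eta_k,\qquad s_{n+1}(x_n)\le\delta.$$
On this event, at the point $y_m$ and for $k>m$,
$$2\sum_{j\le m}p_j=Q_m+p_m\ge v_m+p_m\ge1+\eta_m\ge1+3\eta_k\ge v_k.$$
Hence $p_k(y_m)=0$ for all $k>m$, that is, $A_{n+1}y_m=A_my_m$. So $y_m=J^F_{r_m}w_m$, and on this event the auxiliary run is the true run.

**Step 4.** *We estimate the gap.*

The point $y=\sum_{k\le n}\sqrt{h_k}\,e_k+\frac12\sqrt{h_{n+1}}\,e_{n+1}$ lies in $C$. At $y$ we have $p_1=2\eta_1\le\delta$, $p_2=\dots=p_n=0$ and $p_{n+1}\ge\frac12-2\delta$. On the event of Step 3,
$$\operatorname{gap}_F(x_n)\ge F(y,x_n)=\tau\sum_kp_k(y)\big(s_k(y)-s_k(x_n)\big)\ge\tau\Big[\big(\tfrac12-2\delta\big)^2-\frac\delta{\sqrt{h_1}}\Big].$$
The right side tends to $1/(4T)$ as $\delta\downarrow0$. The gap is always nonnegative, so for small $\delta$ some draw of $e_1,\dots,e_{n+1}$ makes the expected gap at least $1-\delta$ times the right side. Letting $\delta\downarrow0$ proves the lower bound. □

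Thus, on the unit ball with $\sum r_n<\infty$, scheme (3.3) converges strongly for every single problem, although the worst-case gap of every resolvent method stays at least $1/(4\sum r_n)$ at all times.
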